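# One-Path Bandits on Multipath Channels: Lock-On and a Sharp Capture Threshold for mmWave Beam Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physics-informed bandits align a millimeter wave (mmWave) beam by fitting a propagation model to signal strengths measured in decibels. Qin, Duong, Li and Zhang observed that a one-path model performs well even on channels with several paths. Their guarantees, like other realizable analyses, do not cover this case.

We determine what the one-path fit finds, for a uniform linear array with $N$ antennas and a dense steering codebook. On every fixed channel and for all large $N$, it points into the main lobe of a true path. With two paths it selects the stronger, but with three it can select an arbitrarily weak one. With $k$ paths, capture of the dominant path has a sharp threshold: the critical ratio of total scattered amplitude to dominant amplitude is
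$$\frac{\pi^2+o(1)}{4\ln\min(k,\ln N)}.$$
Below the threshold we prove a finite-time regret bound for explore-then-commit with no separation assumption. At the threshold, the loss per step can be arbitrarily large.

## I. Introduction

A mmWave link is usable only when a narrow beam points in a good direction. Qin et al. [1] learn this direction with two algorithms, PR-ETC and PR-Greedy, which fit path angles and gains to received signal strength (RSS) by least squares in decibels. Their grid search is exponential in the number of fitted paths, so their ray-tracing experiments fit just one. The algorithms perform well, although 2,851 of the 4,952 links have more than two paths.

This raises a question: *where does a one-path fit in decibels point when the channel has many paths?* Existing theory does not answer it, for two reasons.

(1) Standard bounds for misspecified bandits [2], [3] use the uniform error of the model. In decibels this error is typically infinite, because a second path moves or fills the nulls of the beam pattern.

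(2) Least squares on complex samples with too few components converges to the strongest components [4]. This does not carry over to decibels, where a sidelobe counts as much as the main lobe.

Our contributions are as follows.

- **Lock-on.** The fit finds a true path, whatever the gains. Like a median, it optimizes a function whose optima lie at the data points (Theorem 1).
- **Capture threshold.** We determine, with the exact leading constant, how much scattering the fit tolerates before it can leave the dominant path. The result is uniform in $N$, $k$ and the path directions (Theorem 2).
- **Regret.** For a scattered-to-dominant amplitude ratio $\rho$ below the threshold, one-path PR-ETC has regret $O(\rho T)+\tilde O((k+\sigma)^2(N+\sqrt T))$ over $T$ steps with noise level $\sigma$. The linear term has no factor of $N$ or $k$ (Theorem 3).

## II. Related work

The closest work is [1]. It proves $\tilde O(k^{1/3}T^{2/3})$ regret for PR-ETC when the model contains the true channel, under boundedness, quadratic growth and Lipschitz assumptions. Its evidence on misspecification is experimental.

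Other guarantees for beam alignment use multi-armed probing beams [5] or, more recently, Gaussian-process reward models [6], [7]. Beam patterns are also fitted to RSS for angle estimation, where multipath is a recognized source of error [8], [9]. We know of no earlier characterization of the misspecified decibel fit. Our limiting fit is the pseudo-true parameter of White [10], and the word "capture" comes from FM reception.

The proofs use several classical ideas. Lemma 1 is a weighted form of the Boyd–Lawton limit for Mahler measures [11], made uniform by Nazarov's inequality [12]. For quantitative limits and Hölder continuity of Mahler measures, see [13]. Lemma 3 rests on Boole's identity [14], and Lemma 4 is a Plancherel–Pólya inequality [15].

## III. Problem formulation

### A. System Model

We use the channel and noise model of [1] with $N\ge3$ antennas. Directions are spatial frequencies in $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $|u|$ is the distance from $u$ to $0$. We identify $u$ with $z=e^{\mathrm ju}$. Means $\langle\cdot\rangle$ and norms $\|\cdot\|_p$ refer to the uniform probability measure. The letters $C,c$ denote positive constants, which are absolute unless a dependence is indicated.

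A $k$-path channel has distinct directions $u_i$ and nonzero complex gains $\beta_i$. With $z_i=e^{\mathrm ju_i}$, its response to the beam steered at $u$ is
$$g(z)=\sum_{i=1}^k\beta_iD(z\bar z_i),\qquad D(z)=1+z+\dots+z^{N-1}.$$
We assume $g\not\equiv0$. The expected RSS is $R(u)=30+20\log_{10}|g(e^{\mathrm ju})|$. The *scatter ratio* is $\sum_{i\ge2}|\beta_i|/|\beta_1|$.

We allow every steering direction, which is the limit of an oversampled DFT codebook. This is an idealization: the example codebook of [1] is finite and uniform in physical angle.

### B. Beam Alignment as a Misspecified Bandit Problem

At step $t$ the learner steers to $x_t$ and observes $r_t=R(x_t)+\eta_t$, with independent $\eta_t\sim N(0,\sigma^2)$. Define
$$\mathrm{Loss}(v)=\max R-R(v),\qquad \mathrm{Regret}_T=\sum_{t\le T}\mathrm{Loss}(x_t).$$
The learner models $\ln|g|$ as a constant plus a one-path pattern $\lambda_v(u)=\ln|D(e^{\mathrm j(u-v)})|$.

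## IV. Algorithm and Guarantees

### A. Direction Estimation with One Path

> **Algorithm 1: PR-ETC [1] with a one-path model**
>
> 1. For $t\le M$, draw $x_t$ uniformly from $\mathbb T$ and set $y_t=r_t\ln(10)/20$.
> 2. Choose $\hat v$ in $\Theta=\frac{2\pi}{NT}\mathbb Z$ to minimize $\min_{b\in\mathbb R}\sum_{t\le M}(y_t-b-\lambda_v(x_t))^2$.
> 3. Steer to $\hat v$ for the remaining steps.

All $\lambda_v$ have mean zero and the same norm. The population version of step 2 therefore maximizes the continuous function
$$J(v)=\langle\lambda_v\ln|g|\rangle .$$
We call any maximizer of $J$ on $\mathbb T$ a *limiting fit*.

### B. Where the Fit Points

**Theorem 1 (Lock-on).**

(a) *Let $v$ be a limiting fit of any $k$-path channel. Let $d_-,d_+$ be its distances along the circle to the first path direction on either side. Then $d_-d_+\le Ck^2\ln^2N/N$.*

(b) *Fix the directions and gains. There is $c>0$, depending on them, such that for all large $N$ every limiting fit is within $(2\pi-c)/N$ of some $u_i$. Its loss stays bounded as $N\to\infty$.*

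(c) *If $k=2$ and $|\beta_1|>|\beta_2|$, the path in (b) is path 1. For every $x>0$, there is a three-path channel on which, for infinitely many $N$, the selected path is at least $x$ dB weaker than both others.*

**Remark 1.** The main lobe has half-width $2\pi/N$, and a random beam loses $20\log_{10}N-O(1)$ dB on average. On every fixed channel, the loss of the fit is thus an $O(1/\ln N)$ fraction of the loss of a random beam. This is the normalization used in [1].

### C. Capture of the Dominant Path

Let $L=\min(k,\ln N)$.

**Theorem 2 (Capture threshold).**

(a) *For every $\varepsilon\in(0,1)$ there is $\rho_\varepsilon>0$ with the following property. Suppose*
$$0<\rho\le\rho_\varepsilon,\qquad \rho\ln L\le(1-\varepsilon)\pi^2/4. \tag{1}$$
*For every channel with at most $k$ paths and scatter ratio at most $\rho$, every limiting fit satisfies*
$$|v-u_1|\le C\sqrt\rho/N,\qquad \mathrm{Loss}(v)\le C\rho .$$

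(b) *If $L$ exceeds an absolute constant, there is a channel with at most $k$ paths and scatter ratio $\pi^2/(4\ln L)$ on which every limiting fit has loss at least $20\log_{10}L$.*

Thus, at scatter ratio $a/\ln L$ and as $L\to\infty$, the worst-case loss tends to $0$ if $a<\pi^2/4$ and to infinity if $a=\pi^2/4$. In (b), one weak path in each of many angular scales fills the nulls on one side of the dominant path. Their effects add up and pull the fit away.

**Remark 2.** A scatter ratio of order $1/\ln\ln N$ is tolerated for any number of paths. Dominance in power is not enough. Consider the Rician factor $|\beta_1|^2/\sum_{i\ge2}|\beta_i|^2$, with $k\to\infty$ and $k\le\frac1{10}\ln N$. Its critical value is $(16\pi^{-4}+o(1))k\ln^2k$. Sufficiency follows from (a) and Cauchy–Schwarz. Necessity holds because the channel built for (b) has $k-1$ scattered paths of equal amplitude.

### D. Regret Guarantee for PR-ETC

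**Theorem 3.** *Let $\delta\in(0,1)$ and $\Gamma=(k+\sigma)\ln^3(NT/\delta)$.*

(a) *Assume the hypotheses of Theorem 2(a), and let $C_\varepsilon\Gamma^2(N+1/\rho)\le M\le T$. With probability at least $1-\delta$,*
$$\mathrm{Regret}_T\le C(M\ln N+\rho T).$$

(b) *Fix any channel and $N$, and let $M=\lceil T^a\rceil$ with $0<a<1$. As $T\to\infty$, the distance from $\hat v$ to the set of limiting fits tends to zero in probability. On the channel of Theorem 2(b), the regret is therefore at least $(20\log_{10}L-o(1))T$ with probability tending to one.*

**Remark 3.** Take $\rho$ to be the larger of the scatter ratio and $T^{-1/2}$, and take $M$ of order $\Gamma^2(N+\sqrt T)$. If (1) holds and $M\le T$, this gives the bound in the introduction. None of Assumptions 1–3 of [1] is needed, and the estimator searches over a single angle.

The proofs are in the Appendix.

## V. Conclusion

A one-path fit in decibels locks onto a true path, and it captures the dominant path up to a sharp amplitude threshold. The constant $\pi^2/4$ is asymptotic, and the channel attaining it needs a very large array. We have not optimized the other constants. Our analysis leaves open: (1) PR-Greedy, whose sampling distribution depends on its fit; (2) coarse or nonuniform codebooks; (3) a receiver noise floor that hides the sidelobes.

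## Appendix

### A. Auxiliary Tools for the Sidelobe Envelope

Let $\ell_v(u)=-\ln|1-e^{\mathrm j(u-v)}|=\sum_{m\ge1}\cos(m(u-v))/m$. Then
$$\lambda_v(u)=\ell_v(u)-\ell_{Nv}(Nu),\qquad \Phi(v):=\langle\ell_0\ell_v\rangle=\frac{\pi^2}{12}-\frac\pi4|v|+\frac{|v|^2}8 .$$
Put $S(v)=\langle\ell_v\ln|g|\rangle$. Since $J-S$ has period $2\pi/N$,
$$\text{a limiting fit $v$ maximizes $S$ on }v+\tfrac{2\pi}N\mathbb Z. \tag{2}$$

We use two elementary facts. First, reflecting roots shows that a nonzero polynomial $F$ of degree at most $d$ satisfies, on the circle,
$$|F(z)|=\text{const}\cdot\prod_{m\le d}|1-\bar\zeta_mz|,\qquad|\zeta_m|\le1. \tag{3}$$
Second, expanding squares gives
$$|1-s\zeta|\ge\sqrt s\,|1-\zeta|\qquad(0\le s\le1,\ |\zeta|\le1). \tag{4}$$

Let $Q=\prod_i(1-z\bar z_i)$, and define nonzero polynomials of degree less than $k$ by
$$\frac{F_0}Q=\sum_i\frac{\beta_i}{1-z\bar z_i},\qquad \frac{F_1}Q=\sum_i\frac{\beta_i\bar z_i^N}{1-z\bar z_i}.$$
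Then $g=(F_0-z^NF_1)/Q$. Define the envelope, the remainder and the averaged objective by
$$\mathcal E=\max(|F_0|,|F_1|)/|Q|,\qquad h=\ln|g|-\ln\mathcal E,\qquad \bar S(v)=\langle\ell_v\ln\mathcal E\rangle.$$
Write $\|W\|_{BV}$ for the supremum of $|W|$ plus the total variation of $W$.

**Lemma 1 (Averaging).** *Let $k\le N$. Then $h\le\ln2$, and $\{h<-x\}$ has measure at most $Ce^{-x/(2k)}$. Moreover,*
$$|\langle hW\rangle|\le \frac{Ck^2\ln N}N\|W\|_{BV},\qquad \|S-\bar S\|_\infty\le\frac{Ck^2\ln^2N}N .$$

*Proof.* We have $h=\ln|1-\omega z^N|$, where $\omega=F_1\bar F_0/\max(|F_0|^2,|F_1|^2)$ has modulus at most 1. So $h\le\ln2$.

Nazarov's inequality [12] states that a trigonometric polynomial $F$ with at most $n$ terms and coefficients $c_m$ satisfies $\sum|c_m|\le(C/|E|)^{n-1}\sup_E|F|$ on every set $E$ of positive measure. Apply it to $F_0-z^NF_1$ and $E=\{h<-x\}$. Here $n\le2k$ and $\max(|F_0|,|F_1|)\le\sum|c_m|$. This gives the tail bound, and hence $\|h\|_2\le Ck$.

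After cancelling common roots, $\omega$ is continuous. The equation $\operatorname{Re}\omega=y$ implies $\operatorname{Re}(F_1\bar F_0)=y|F_m|^2$ for $m=0$ or $1$. It therefore has at most $4k$ solutions for all but two values of $y$. The same holds for $\operatorname{Im}\omega$, so $\omega$ has variation at most $Ck$.

Let $s=1-N^{-4k-1}$ and $h_s=\ln|1-s\omega z^N|$. By (4) and the triangle inequality,
$$\tfrac12\ln s\le h_s-h\le\min\{(1-s)e^{-h},\ \ln2-h\}.$$
Splitting at $h=-4k\ln N$ gives $\|h_s-h\|_1\le Ck/N$.

Integration by parts gives $|\langle W\omega^mz^{mN}\rangle|\le Ck\|W\|_{BV}/N$ for every $m\ge1$. Sum this over the series $h_s=-\operatorname{Re}\sum_m s^m\omega^mz^{mN}/m$ to get the first displayed bound. For the second, take $W=\min(\ell_v,2\ln N)$ and use $\|\ell_v-W\|_2\le C/N$. ∎

**Lemma 2 (Convexity).** *The function $\bar S$ is $Ck$-Lipschitz, and $\bar S''\ge1/4$ as a distribution between consecutive path directions. If $k\le N$, every limiting fit satisfies*
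$$\bar S(v)\ge\max\bar S-Ck^2\ln^2N/N. \tag{5}$$

*Proof.* By Jensen's formula, $\ln\max(|F_0|,|F_1|)$ is the mean over $\varphi$ of $\ln|F_0-e^{\mathrm j\varphi}F_1|$. Factor each of these polynomials by (3), with $d=k-1$. Each $\ln|1-\bar\zeta z|$ is the mean of $-\ell_x$ under harmonic measure from $\zeta$, which is a point mass if $|\zeta|=1$. Thus, for a positive measure $\mu$ of mass $k-1$,
$$\ln\mathcal E=\text{const}+\sum_i\ell_{u_i}-\int\ell_x\,d\mu(x),\qquad \bar S=\sum_i\Phi(\cdot-u_i)-\Phi*\mu. \tag{6}$$
This gives the Lipschitz bound. Since $\Phi''=\frac14-\frac\pi2\delta_0$,
$$\bar S''=\frac14+\frac\pi2\mu-\frac\pi2\sum_i\delta_{u_i}.$$
Finally, the coset in (2) comes within $\pi/N$ of a maximizer of $\bar S$. Lemma 1 now gives (5). ∎

### B. Proof of Theorem 1

**(a)** The claim is trivial for $k>N$. Otherwise convexity gives $\bar S(v)\le\max\bar S-d_-d_+/8$. Compare this with (5).

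**(b)** Here constants may depend on the channel. By (a), $v$ is within $O(\ln^2N/N)$ of a path, which we rotate to $0$. By (5), $\bar S(0)\ge\max\bar S-o(1)$. At the midpoints of the adjacent gaps, $\bar S$ is below its maximum by a constant. Convexity therefore gives $c_1,c_2>0$ with
$$\bar S'\le-c_1\text{ on }(0,c_2),\qquad \bar S'\ge c_1\text{ on }(-c_2,0).$$

Suppose $v\ge(2\pi-c)/N$; the other side is symmetric. Put $v'=v-2\pi/N$. For small $c$, we have $\bar S(v')-\bar S(v)\ge c_1/N$. To contradict (2), it suffices to show that $\langle hW\rangle\to0$ for $W=N(\ell_{v'}-\ell_v)$.

Let $h_0=\ln|1-z^N|$, the remainder of a one-path channel. Periodicity gives $\langle h_0W\rangle=0$. Let $I=\{|u|\le\ln^3N/N\}$. Then $\|W\mathbf 1_{I^c}\|_{BV}=O(N/\ln^3N)$. By Lemma 1, the complement of $I$ contributes $o(1)$ to both $\langle hW\rangle$ and $\langle h_0W\rangle$.

The value $F_0(1)=F_1(1)\ne0$ is fixed, and the coefficients of $F_0,F_1$ are bounded. Hence $|\omega-1|=O(\ln^3N/N)$ on $I$. So $|h-h_0|\le N^{-1/3}$ on the part of $I$ where $|1-z^N|\ge N^{-1/2}$. The rest of $I$ has measure at most $N^{-4/3}$, and there we use the exponential tails of Lemma 1. Together these give $\int_I(h-h_0)^2=o(1/N)$. Since $\|W\|_2^2\le\pi^2N$, Cauchy–Schwarz yields $\langle hW\rangle\to0$.

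On $|v|\le(2\pi-c)/N$, the selected path contributes amplitude of order $N$, and the others contribute $O(1)$. The loss is therefore bounded.

**(c)** Let $k=2$ and $s_i=\sin((u-u_i)/2)$. Both $|F_0/Q|$ and $|F_1/Q|$ have the form $\frac12|a_1/s_1+a_2/s_2|$ with $|a_i|=|\beta_i|$. Replacing $u$ by $u'=u_1+u_2-u$ decreases the square of this expression by
$$\tfrac14(|\beta_1|^2-|\beta_2|^2)(s_1^{-2}-s_2^{-2}).$$
This has the sign of $\ell_{u_1}-\ell_{u_2}$. Hence the integrand in
$$\bar S(u_1)-\bar S(u_2)=\tfrac12\Big\langle(\ell_{u_1}-\ell_{u_2})\ln\frac{\mathcal E(u)}{\mathcal E(u')}\Big\rangle$$
is nonnegative. As $u\to u_1$, the envelope ratio tends to $|\beta_1/\beta_2|$ uniformly in $N$. The difference is thus at least a positive constant, and (5) selects $u_1$.

For $k=3$, take directions $0,\pi,\pi+2\pi/m$ and gains $1,\sqrt m,-\sqrt m$. Let $N$ be a multiple of $2m$. Then $F_0=F_1$ does not depend on $N$, and it tends to $(1+z)^2$ as $m\to\infty$. In (6), $\mu\to2\delta_\pi$ weakly, so $\bar S\to\Phi$ uniformly. For large $m$ and then large $N$, (5) selects the path at $0$. ∎

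### C. Proof of Theorem 2(a)

From now on, normalize $u_1=0$ and $\beta_1=1$. Sums over $i$ run over $i\ge2$, and $\rho$ is below a small absolute constant. Set $\tau_i=|u_i|$ and
$$H_i=\frac{1+z\bar z_i}{1-z\bar z_i},\qquad \phi_i=\frac{1-z}{1-z\bar z_i}=\frac{1+z_i}2+\frac{1-z_i}2H_i.$$
Then
$$G:=(1-z)g=A-z^NB,\qquad A=1+\sum_i\beta_i\phi_i,\quad B=1+\sum_i\beta_i\bar z_i^N\phi_i .$$
The model error is $f=\ln|g/D|=\ln|G/(1-z^N)|$.

For $|p|<1$, let $P_p=(1-|p|^2)/|z-p|^2$ be the Poisson kernel, and write
$$\mathbb E_p[\cdot]=\langle P_p\,\cdot\,\rangle,\qquad \mathfrak m_p(F)=\exp\mathbb E_p\ln|F|.$$
For a polynomial $F$, we have $\mathfrak m_p(F)\ge|F(p)|$, with equality if $F$ has no root in the open disk.

#### 1) Auxiliary tools from function theory

**Lemma 3.** *Let $\alpha=\sum_ic_i(H_i-H_i(p))$, where $\sum_i|c_i|P_p(u_i)\le s\le1/4$. Under $P_p$, we have $\Pr(|\alpha|>y)\le Cs/y$. For $0<\theta\le1/2$, let $\Psi(\alpha)=\ln^+|1+\alpha|+\ln(1+\theta|\alpha|)$. Then*
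$$\mathbb E_p\Psi(\alpha)\le(1/\pi+C\theta)\,s\ln(1/s)+Cs.$$

*Proof.* Let $H=\sum_id_iH_i$ with $d_i\ge0$. For $\xi>0$ the function $e^{-\xi H}$ is bounded and analytic, so $\mathbb E_pe^{-\xi H}=e^{-\xi H(p)}$. On the circle $H$ is imaginary. Hence $\operatorname{Im}(H-H(p))$ is centered Cauchy with scale $\sum_id_iP_p(u_i)$.

Split the real and imaginary parts of the $c_i$ by sign. Each of $\operatorname{Re}\alpha$ and $\operatorname{Im}\alpha$ becomes a constant of size at most $s$ plus two centered Cauchy variables whose scales sum to at most $s$. The tail bound follows. Integrating it gives
$$\mathbb E_p\ln(1+|\alpha|^2)\le Cs,\qquad \mathbb E_p\ln(1+\theta|\alpha|)\le C\theta s\ln(1/s)+Cs.$$

Next, $\ln^+|1+\alpha|\le\ln(1+(\operatorname{Re}\alpha)_+)+\ln(1+|\alpha|^2)$. A centered Cauchy variable $X$ of scale $s'$ satisfies
$$\mathbb E\ln(1+X_+)\le s+\int_s^\infty\frac{s'\,dy}{\pi y(1+y)}=s+\frac{s'}\pi\ln(1+1/s).$$
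Subadditivity of $x\mapsto\ln(1+x_+)$ finishes the proof. ∎

Partition the circle into $N$ equal arcs. Let $V^\#(u)$ be the maximum of $|V|$ on the arc containing $u$. For $|p|\le e^{-1/N}$, the kernel $P_p$ varies by a bounded factor on each arc.

**Lemma 4.** *If $V$ is a polynomial of degree at most $N$, $|p|\le e^{-1/N}$ and $0<a\le1$, then $\mathbb E_p(V^\#)^a\le C\,\mathbb E_p|V|^a$.*

*Proof.* Let $r=e^{-1/N}$ and $\Xi(q)=\mathbb E_q|V|^a$. On the circle, (3), (4) and Jensen's inequality give $|V(z)|^a\le C\mathfrak m_{rz}(V)^a\le C\Xi(rz)$. By Harnack's inequality the same bound holds for $(V^\#)^a$. Its $P_p$-mean is at most $C\Xi(rp)\le C\Xi(p)$, again by Harnack. ∎

**Lemma 5 (One-sided Lipschitz bound).** *Let $|q|\le e^{-1/N}$, $a,b\in\mathbb C$, and let $V$ be a polynomial of degree at most $N$. Then*
$$\mathfrak m_q(a-bz^N)=\max(|a-bq^N|,|\bar b-\bar aq^N|),$$
$$\mathfrak m_q(a-bz^N+V)\le\mathfrak m_q(a-bz^N)+C\,\mathbb E_q|V|.$$

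*Proof.* The reflection $F\mapsto z^N\overline{F(1/\bar z)}$ preserves moduli on the circle, so we may assume $|a|\ge|b|$. The case $a=0$ is trivial, so scale to $a=1$. Then $G_0=1-bz^N$ has no root in the open disk. The formula follows from
$$|1-bq^N|^2-|\bar b-q^N|^2=(1-|b|^2)(1-|q|^{2N})\ge0.$$

Let $y=\mathbb E_q|V|$. If $y\ge1/4$, then $\mathfrak m_q(G_0+V)\le2+y\le9y$. Otherwise $w=V/G_0$ has $|w(q)|\le2y$, and so $\mathbb E_q\ln|1-w|\ge\ln|1-w(q)|\ge-4y$. Writing $1+w=(1-w^2)/(1-w)$ gives
$$\mathbb E_q\ln|1+w|\le\mathbb E_q\ln(1+|w|^2)+4y.$$
On each arc, the mean of $\ln(1+x^2/|G_0|^2)$ is at most $Cx$ for all $x\ge0$, because $|G_0|\ge c|Nu+\arg b|$. By Lemma 4 the right side is at most $Cy$. Exponentiating proves the claim. ∎

**Lemma 6 (Local size of the model error).** *For $0<d\le\pi$,*
$$\int_{-d}^d\big(|f|+f_+^{3/2}\big)\le C\rho^{3/4}d. \tag{7}$$
*If also $|v_0|\le\pi/(2N)$ and $d\ge\max(|v|,\pi/N)$, then*
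$$\int_{-d}^df\,(\ell_v-\ell_{v_0})\le C\sqrt\rho\,d. \tag{8}$$

*Proof.* On $|u|\le\pi/N$ we have $|D|\ge2N/\pi$, so $|f|\le C\rho$. This covers small $d$ in (7).

For $d\ge1/N$, take $r=e^{-d}$. Then $|\phi_i(r)|\le1$ and $|1-z_i|P_r(u_i)\le4$. Put $V=(A-1)-z^N(B-1)$, a polynomial of degree at most $N$. The tail bound of Lemma 3 gives $\mathbb E_r|V|^{3/4}\le C\rho^{3/4}$.

The function $|1-z^N|^{-3/4}$ has bounded mean on each arc. By Lemma 4, $w=g/D-1=V/(1-z^N)$ satisfies $\mathbb E_r|w|^{3/4}\le C\rho^{3/4}$. Both $f_+$ and $f_+^{3/2}$ are at most $C|w|^{3/4}$. Since $|D(r\bar z_i)|\le D(r)$, we also have $\mathbb E_rf\ge\ln(1-\rho)$. As $P_r\ge c/d$ on $[-d,d]$, (7) follows.

For (8), add $\ln(2d)$ to both $\ell_v$ and $\ell_{v_0}$, which makes them nonnegative on $[-d,d]$. Hölder's inequality with exponents $3/2$ and $3$ bounds $\int f_+(\ell_v+\ln2d)$ by $C\sqrt\rho\,d$. To bound $\int|f|(\ell_{v_0}+\ln2d)$, use $|f|\le C\rho$ on $|u|\le\pi/N$. Elsewhere the weight is at most $\ln(Cd/|u|)$, and we sum (7) dyadically. ∎

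#### 2) Bounding the asymmetry of the model error

The fit is pulled sideways when $f$ is larger on one side of the dominant path. We measure this along two curves in the disk. Fix $0<\theta\le1/2$, and put
$$U(p)=\mathbb E_pf,\qquad p_\pm(t)=e^{-\theta t\pm\mathrm jt},\qquad C_1=2\theta^{-1}\ln(2/\theta).$$
For $|u|\le\pi$ and $0<t\le1$, periodizing the half-plane Poisson kernel gives
$$\frac{P_{p_\pm(t)}(u)}t=\frac{2\theta}{(u\mp t)^2+\theta^2t^2}+O(\theta). \tag{9}$$
The main term is at most $C_\theta/(u^2+t^2)$. Its integral over $t>0$ is
$$\frac{\pi\pm2\operatorname{sgn}(u)\arctan(1/\theta)}{|u|}\le\frac{2\pi}{|u|}. \tag{10}$$

**Lemma 7.** *Let $C_1/N\le t_0\le1$ and $\rho\ln L\le\pi^2/4$, with $\rho$ sufficiently small in terms of $\theta$. Then*
$$\Big|\int_{t_0}^1\big(U(p_+(t))-U(p_-(t))\big)\frac{dt}t\Big|\le2\rho\ln L+C\theta+C_\theta\sqrt\rho .$$

*Proof.* Let $p$ be either $p_+(t)$ or $p_-(t)$. Call a function of $t$ *negligible* if its absolute integral against $dt/t$ over $[t_0,1]$ is at most $C_\theta\rho$. Two examples are $\rho|p|^N$ and
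$$\hat\rho(t)=\sum_i|\beta_i|\min(t/\tau_i,\tau_i/t).$$

At $z=p$ and at $z=1/\bar p$, we have $|1-z\bar z_i|\ge c_\theta\max(t,\tau_i)$. So $\phi_i=\mathbf 1[\tau_i\le t]+O_\theta(\min(t/\tau_i,\tau_i/t))$ at both points. There, $A$ and $B$ are respectively within $C_\theta\hat\rho(t)$ of
$$a_t=1+\sum_{\tau_i\le t}\beta_i,\qquad b_t=1+\sum_{\tau_i\le t}\beta_i\bar z_i^N.$$
Let $m_t=\ln\max(|a_t|,|b_t|)$. This does not depend on which curve contains $p$.

*Step 1: lower bound.* Apply $\mathfrak m_p(F)\ge|F(p)|$ to $G$ and to its reflection. This shows that $U(p)$ is at least the value of $\ln|G/(1-z^N)|$ at $p$ and at $1/\bar p$. At these points the quotient equals $A(p)$ and $B(1/\bar p)$ respectively, up to $O_\theta(\rho|p|^N)$. Therefore
$$U(p)\ge m_t-\text{negligible}. \tag{11}$$

*Step 2: freezing the coefficients.* Let $r=(\theta/2)^{1/N}$. Write $\operatorname{Av}$ for the average over $q=re^{\mathrm jx}$ with weight $P_{p/r}(x)$. It reproduces harmonic functions at $p$. Since $t\ge C_1/N$, we have $e^{-\theta t}\le|p/r|\le e^{-\theta t/2}$. The weight is thus at most $C_\theta t/(t^2+x^2)$.

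Put $G_q(z)=A(q)-B(q)z^N$ and $e(q)=\mathbb E_q|G-G_q|$. We claim that $\operatorname{Av}e$ is negligible. Direct calculation gives
$$G-G_q=\sum_i\beta_i\frac{(q-z)(1-\bar z_i)}{1-q\bar z_i}D(z\bar z_i).$$
The convolution of $(N^{-1}+|\cdot|)^{-1}$ with itself is at most $C\ln(2+N|\cdot|)/(N^{-1}+|\cdot|)$. Hence
$$e(q)\le\sum_i|\beta_i|\tau_i\frac{1-r^2}{|q-z_i|}\Big\langle\frac{|D(z\bar z_i)|}{|z-q|}\Big\rangle\le C_\theta\sum_i|\beta_i|\tau_i\,\kappa(x-u_i),$$
where $\kappa(y)=N\ln(2+N|y|)/(1+N|y|)^2$. After integrating in $t$, the claim reduces to
$$\tau_i\int_{\mathbb T}\frac{\kappa(x-u_i)}{|x|+1/N}\,dx\le C.$$
The region $|x|\ge\tau_i/2$ contributes at most $2\int\kappa\le C$. The rest contributes at most $CN\tau_i\ln^2(2+N\tau_i)/(1+N\tau_i)^2\le C$. This proves the claim.

*Step 3: upper bound.* Let $a=A(p)$ and $b=B(p)$, and put $\alpha=A/a-1$ and $\alpha'=B/b-1$. Evaluating $\alpha,\alpha'$ at $q$,
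$$A(q)-B(q)q^N=(a-bq^N)(1+\alpha)+bq^N(\alpha-\alpha').$$
The analogous identity holds for $\overline{B(q)}-\overline{A(q)}q^N$. Since $|q|^N=\theta/2$, we have $\mathfrak m_q(G_p)\ge\frac34\max(|a|,|b|)\ge\frac12$. Both parts of Lemma 5 now give
$$\frac{\mathfrak m_q(G)}{\mathfrak m_q(G_p)}\le\max(|1+\alpha|,|1+\alpha'|)+\theta|\alpha|+\theta|\alpha'|+Ce(q).$$

The logarithm of the left side is harmonic in $q$. The logarithm of the right side is at most $\Psi(\alpha(q))+\Psi(\alpha'(q))+Ce(q)$. The rational function $\alpha$ has no pole in the open disk, so $\ln|\alpha|$ and $\ln|1+\alpha|$ are bounded above by their Poisson integrals. By Jensen's inequality, $\Psi(\alpha(q))\le\mathbb E_q\Psi(\alpha)$, and likewise for $\alpha'$. Applying $\operatorname{Av}$ gives
$$\ln\mathfrak m_p(G)\le\ln\mathfrak m_p(G_p)+\mathbb E_p\Psi(\alpha)+\mathbb E_p\Psi(\alpha')+\text{negligible}.$$

Lemma 5 also gives $\mathfrak m_p(G_p)\le\max(|a|,|b|)\,|1-p^N|+C_\theta\rho|p|^N$. Define
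$$s(t)=\tfrac12\sum_i|\beta_i|\tau_iP_p(u_i)\le C_\theta\hat\rho(t).$$
Lemma 3 applies to $\alpha$ and $\alpha'$ with parameter $(1+C_\theta\rho)s(t)$. Consequently,
$$U(p)\le m_t+(2/\pi+C\theta+C_\theta\rho)\,s\ln(1/s)+\text{negligible}. \tag{12}$$

*Step 4: summing over scales.* By (9) and (10), $\int_{t_0}^1s\,dt/t\le(\pi+C\theta)\rho$. Cauchy–Schwarz and subadditivity of the square root give, respectively, the two bounds in
$$\int_{t_0}^1\sqrt{\hat\rho}\,\frac{dt}t\le\min\Big(\sqrt{2\rho\ln N},\ 4\sum_i\sqrt{|\beta_i|}\Big)\le4\sqrt{\rho L}.$$
Since $s\ln(1/s)\le s\ln L+\sqrt{s/L}$,
$$\int_{t_0}^1s\ln(1/s)\frac{dt}t\le(\pi+C\theta)\rho\ln L+C_\theta\sqrt\rho.$$
Use (12) on one curve and (11) on the other. The terms $m_t$ cancel, and the lemma follows. ∎

#### 3) Locating the maximizer

**Lemma 8.** *Assume (1). Let $|v_0|\le\sqrt\rho/N$ and $J(v)\ge J(v_0)-\sqrt\rho$. There is $v'\in v+\frac{2\pi}N\mathbb Z$ with $|v'|\le C\sqrt\rho/N$. If $v\ne v'$, then $|v|\ge\pi/N$ and*
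$$J(v')-J(v)\ge\varepsilon|v|/2.$$

*Proof.* The Fourier series of $\ell_v$ gives
$$J(v)=\Phi(v)+(1-2/N)\Phi(Nv)+\langle f\ell_v\rangle-\langle f\,\ell_{Nv}(N\cdot)\rangle. \tag{13}$$

In the last term we may replace $f$ by its average $\bar f$ over shifts in $\frac{2\pi}N\mathbb Z$. This averaging sends $\ln|1-\bar\zeta z|$ to $N^{-1}\ln|1-\bar\zeta^Nz^N|$. By (7), $\|\bar f\|_1\le C\rho^{3/4}$, and then (3) gives $\|\bar f\|_4\le C$. Hence
$$\|\bar f\|_{4/3}\le\|\bar f\|_1^{2/3}\|\bar f\|_4^{1/3}\le C\sqrt\rho.$$
The last term of (13) is therefore $O(\sqrt\rho)$ for every $v$.

Combine this with (8) for $d=\pi$, and with $\Phi(0)-\Phi(x)\ge\pi|x|/8$. We obtain $|v|+|Nv|\le C\sqrt\rho$, with both distances measured in $\mathbb T$. This yields $v'$.

Suppose $v\ne v'$. Then $|v|\ge\pi/N$ and $|v'|\le C\sqrt\rho\,|v|$. The terms of period $2\pi/N$ in (13) cancel, so
$$J(v')-J(v)\ge(\pi/4-C\sqrt\rho)|v|-\langle f(\ell_v-\ell_{v'})\rangle. \tag{14}$$

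Put $t_0=C_1|v|$, which is at most 1 for small $\rho$. Let $\gamma=4\arctan(1/\theta)=2\pi-O(\theta)$, and define
$$\mathcal K=\int_{t_0}^1\big(P_{p_+(t)}-P_{p_-(t)}\big)\frac{dt}t .$$
By (9) and (10), $|\mathcal K|\le C_\theta/t_0$ everywhere. On $t_0\le|u|\le\pi$, both $\mathcal K/\gamma$ and $(\ell_v-\ell_{v'})/(v-v')$ equal $1/u+O_\theta(1+t_0/u^2)$.

On $|u|\le t_0$, use (8) and (7). Outside this interval, sum (7) dyadically. The result is
$$\langle f(\ell_v-\ell_{v'})\rangle\le\frac{v-v'}\gamma\langle f\mathcal K\rangle+C_\theta\sqrt\rho\,|v|.$$
Lemma 7 and (1) give $|\langle f\mathcal K\rangle|\le(1-\varepsilon)\pi^2/2+C\theta+C_\theta\sqrt\rho$. Substituting in (14),
$$J(v')-J(v)\ge(\varepsilon\pi/4-C\theta-C_\theta\sqrt\rho)|v|.$$
Choose $\theta$ small in terms of $\varepsilon$, and then choose $\rho_\varepsilon$. ∎

To finish Theorem 2(a), apply Lemma 8 to a limiting fit with $v_0=0$. Maximality forces $v=v'$. Then $|g(e^{\mathrm jv})|\ge(1-C\rho)N$, while $\max|g|\le(1+\rho)N$. ∎

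### D. Proof of Theorem 2(b)

Let $\rho=\pi^2/(4\ln L)$, $n=\min(k-1,\lfloor\frac1{10}\ln N\rfloor)$ and $a=\rho/n$. For large $L$, we have $n\ge L/20$. For $1\le m\le n$, let $y_m$ be the odd multiple of $\pi/N$ nearest to $4^{-m}$. Then $y_m=(1+o(1))4^{-m}$ uniformly, and $y_n\ge N^{-1/7}$.

Place a unit path at $0$, and a path of gain $(-1)^mae^{-\mathrm jy_m/2}$ at each $y_m$. On the circle, $A=1+X$ and $B=1-X$, where
$$X=a\sum_m(-1)^m\chi_m,\qquad\chi_m(u)=\frac{\sin(u/2)}{\sin((u-y_m)/2)}.$$
Since $X$ is real, $\mathcal E=(1+|X|)/|1-z|$. As $X=O(|u|)$ near $0$, we may differentiate to get
$$\bar S'(0+)=-\frac\pi4+\frac1{2\pi}\int_{-\pi}^\pi\ln(1+|X|)\,\tfrac12\cot(u/2)\,du. \tag{15}$$

The intervals $I_m=\{|u-y_m|\le y_m/3\}$ are disjoint. Outside $I_m$,
$$\chi_m=\mathbf 1[y_m<|u|]+O\big(\min(|u|/y_m,\ y_m/|u|)\big).$$
In $X$, the indicators alternate in sign and the errors sum geometrically. So $|X|\le Ca\min(1,|u|/y_n)$ for $u<0$. The negative half of the integral in (15) is therefore at least $-C\rho$.

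On $I_m$, the same estimates give $|X|\ge2a\sin(y_m/2)/|u-y_m|-Ca$. Pair the points $y_m\pm x$ and use convexity of the cotangent. The integral over $I_m$ is at least
$$\cot\frac{y_m}2\int_0^{y_m/3}\ln\Big(1+\frac{2a\sin(y_m/2)}x\Big)dx-Ca\ \ge\ 2a\cos\frac{y_m}2\,\ln\frac1{3a}-Ca.$$
The integrand in (15) is nonnegative on the rest of $(0,\pi)$. Also $\sum_m\cos(y_m/2)\ge n-1$ and $a\ln(1/a)\le C\rho$. Thus, for large $L$,
$$\bar S'(0+)\ge-\frac\pi4+\frac\rho\pi\Big(\ln\frac n\rho-C\Big)\ge-\frac\pi4+\frac\rho\pi\ln L=0.$$

By Lemma 2, $\bar S(y_n)\ge\bar S(0)+N^{-2/7}/8$. By Theorem 1(a), a limiting fit $v$ is within $C\ln^2N/\sqrt N$ of some path. By Lemma 2, the value of $\bar S$ at that path is within $C\ln^3N/\sqrt N$ of the maximum. That path therefore cannot be the one at $0$.

It follows that $|g(e^{\mathrm jv})|\le aN+CN^{1/7}\le2aN$, whereas $|g(1)|\ge(1-\rho)N$. The ratio is at least $(1-\rho)n/(2\rho)\ge L$. ∎

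### E. Proof of Theorem 3

We first show that, with probability at least $1-\delta/2$,
$$J(v_0)-J(\hat v)\le C\Gamma\Big(\frac{\|\lambda_{\hat v}-\lambda_{v_0}\|_2}{\sqrt M}+\frac1M\Big)\quad\text{for all }v_0\in\Theta. \tag{16}$$

Under uniform sampling, each $\lambda_v$ has subexponential norm at most $C$. The centered variable $\ln|g|-\langle\ln|g|\rangle$ has norm at most $Ck$. This follows from Lemma 1 and (6) if $k\le N$, and from (3) otherwise.

For $v,v_0\in\Theta$, let $X=\lambda_{v_0}-\lambda_v$ and $Y=2(y-\mathbb Ey)-\lambda_v-\lambda_{v_0}$, where $y$ is one observation in step 1. The empirical criterion at $v$ minus that at $v_0$ is $M$ times the empirical covariance of $X$ and $Y$. The population covariance is $2(J(v_0)-J(v))$.

Let $\Lambda=\ln(NT/\delta)$. Truncate $X$ at $C\Lambda$ and $Y$ at $C(k+\sigma)\Lambda$. With probability at least $1-\delta/4$, this changes no sample for any pair. It changes the relevant expectations by at most $(k+\sigma)/T$.

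The truncated product is bounded by $C(k+\sigma)\Lambda^2$ and has variance at most $C(k+\sigma)^2\Lambda^2\|X\|_2^2$. Apply Bernstein's inequality to it, Hoeffding's inequality to the two sample means, and a union bound over pairs. Optimality of $\hat v$ then gives (16).

**(a)** Let $v_0$ be the grid point nearest to $u_1=0$. The condition on $M$ and (16) allow us to apply Lemma 8 to $\hat v$. The resulting $v'$ lies in $\Theta$.

Suppose $\hat v\ne v'$. Then $\|\lambda_{\hat v}-\lambda_{v'}\|_2^2=\|\ell_{\hat v}-\ell_{v'}\|_2^2\le C|\hat v|$. Applying (16) at $v'$ gives
$$\varepsilon|\hat v|/2\le C\Gamma\big(\sqrt{|\hat v|/M}+1/M\big).$$
So $|\hat v|\le C\Gamma^2/(\varepsilon^2M)<\pi/N$, which contradicts Lemma 8. Hence $\hat v=v'$ and $\mathrm{Loss}(\hat v)\le C\rho$.

During exploration, the mean loss per step is at most $C\ln N$, because $\langle\ln|g|\rangle\ge\ln(1-\rho)$. By Bernstein's inequality, with probability at least $1-\delta/2$ the total exploration loss exceeds its mean by at most $C\Gamma\sqrt M\le CM$. Adding the two phases proves (a).

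**(b)** The mesh of $\Theta$ and $\Gamma/\sqrt M$ both tend to zero. By (16), $J(\hat v)\to\max J$ in probability. Continuity of $J$ and compactness of $\mathbb T$ give the convergence of $\hat v$. The regret bound follows because $\mathrm{Loss}$ is continuous with values in $[0,\infty]$ and $M=o(T)$. ∎
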